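# Counterfactual Stability on Ties: A Classification of Label-Symmetric Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual stability (Oberst & Sontag, 2019) uses probability ratios to restrict how a categorical outcome may change under an intervention. We ask what remains if it is imposed only on certain ties. Consider a mechanism that samples finitely supported distributions on an infinite set of labels, treats labels symmetrically, and never switches between two outcomes whose probabilities are both unchanged. We classify all such mechanisms on distributions with at least three outcomes: each is a race between conditionally independent clocks, which must be exponential for probabilities below 1/2. When all probabilities are below 1/2, none of these mechanisms preserves the observed outcome more often than Gumbel-Max, and a second tie condition forces Gumbel-Max exactly. The constant 1/2 is sharp. With only $k$ labels, and distributions having at most $s$ outcomes of probability at most 1/3 each, symmetry and the two conditions force Gumbel-Max asymptotically if and only if $s=o(k)$.

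## 1 Introduction

Suppose a new treatment policy discharges more patients but leaves the risk of death where it was. Would the same patients have died? The Gumbel-Max structural causal model (SCM) of Oberst & Sontag (2019) says no: some who died would have lived, and some who lived would have died. An expert reviewing these episodes might suspect an artifact of the model.

One response is to weaken the assumption behind the model. Counterfactual stability compares the probability ratios of every two outcomes, and forbids switches toward the one whose ratio is no larger. We could keep just one case: *if the probabilities of two outcomes are both unchanged, nobody switches from one to the other.* We call this the bystander condition. It involves no measure of effect size, no monotonicity and no continuity.

Our main contribution is a *classification* of the label-symmetric mechanisms on infinitely many labels that satisfy this condition. On distributions with at least three outcomes, they are exactly the races in which each outcome has a clock depending on its own probability. Below probability 1/2 the law of each clock is forced. What remains free there is the dependence between one outcome's clocks at different probabilities.

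The classification gives a *lower bound*. For every pair of distributions with all probabilities below 1/2, each of these mechanisms changes each observed outcome at least as often as Gumbel-Max does. So discarding almost all of counterfactual stability does not reduce the exchange of deaths and survivals described above. On the same distributions, one further tie case recovers Gumbel-Max itself.

Section 2 fixes notation. Section 3 gives the classification, its consequences, and a version for finite state spaces. Section 4 discusses related work, and Section 5 works through an example. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Causal Mechanisms

**Notation:** Outcomes have labels in $\mathbb N$, or in $[k]=\{1,\dots,k\}$ where stated. All distributions are finitely supported, and we ignore point masses. To avoid uncountably many null sets, fix a countable $\mathbb Q$-linear subspace of $\mathbb R$ containing 1, and let $M$ be its intersection with $(0,1)$. Nonzero probabilities are taken from $M$. Any countable family of distributions is covered by some such $M$.

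**Definition 1 (Mechanism).** A *mechanism* is a family of random labels $(Y_p)$ on one probability space, indexed by distributions, with $P(Y_p=i)=p_i$. It is *symmetric* if $(Y_{\pi p})_p$ and $(\pi Y_p)_p$ have the same law for every permutation $\pi$ of finitely many labels.

Thus $Y_p=f(p,U)$ for exogenous noise $U$. If the observed action induces the transition distribution $p$ and an alternative induces $q$, the counterfactual distribution is $P(Y_q=\cdot\mid Y_p=i)$. Symmetry says that counterfactuals do not depend on how states are named.

### 2.2 Gumbel-Max and Counterfactual Stability

Let $E_1,E_2,\dots$ be independent exponential variables of rate 1. Since $-\log E_i$ is a standard Gumbel variable, the Gumbel-Max mechanism is
$$Z_p=\arg\min_{i:\,p_i>0}E_i/p_i .$$
A mechanism is *counterfactually stable* if, for $i\ne j$, the inequality $q_i/p_i\ge q_j/p_j$ implies $P(Y_p=i,Y_q=j)=0$. Oberst & Sontag (2019, Theorem 2) prove that $Z$ has this property.

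## 3 Clock Races

### 3.1 Stability on Ties

We keep two cases of counterfactual stability, in both of which the ratios are equal.

**Definition 2 (Tie Conditions).** The *bystander condition* requires $P(Y_p=i,Y_q=j)=0$ whenever $i\neq j$ and
$$p_i=q_i,\qquad p_j=q_j .$$
The *twin condition* requires the same whenever $i\ne j$ and
$$p_i=p_j,\qquad q_i=q_j .$$

### 3.2 Classification

**Definition 3 (Clock System).** A *clock system* is a sequence of random functions $T_i:M\to[0,\infty]$, $i\in\mathbb N$, that are i.i.d. conditionally on some random variable $W$, and satisfy:

1. for $x<1/2$, the conditional law of $T_i(x)$ given $W$ is exponential with rate $x$;
2. for $x\ge1/2$, we have $\mathbb E\,e^{-(1-x)T_i(x)}=x$.

**Theorem 1.** *A symmetric mechanism on $\mathbb N$ satisfies the bystander condition if and only if there is a clock system such that, almost surely,*
$$Y_p=\arg\min_{i:\,p_i>0}T_i(p_i)\quad\text{for every $p$ with at least three outcomes.}$$
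*Every clock system arises from such a mechanism.*

The bystander condition places no restriction on two-outcome distributions, so the theorem describes everything that it does restrict.

Gumbel-Max is the case $T_i(x)=E_i/x$. For a second example, give each label an independent unit-rate Poisson process on $(0,\infty)\times(0,1)$, and let $T_i(x)$ be the time of its first point of height below $x$. This is shared rejection sampling (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). For a third, take all the $T_i(x)$ to be independent exponentials of rate $x$.

The proof reads the clocks off the mechanism. Fix a label $i$ with probability $z$, and let $S(x)$ be the fraction of labels that it defeats when they have probability $x$. Correct sampling gives $\mathbb E\prod_l S(x_l)=z$ whenever $\sum_l x_l=1-z$. Two products that each use half of this mass therefore have mean squared difference $z-2z+z=0$. This makes $S$ multiplicative, and its exponent is the clock.

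### 3.3 A Lower Bound on Counterfactual Change

**Corollary 1.** *Let $Y$ be a symmetric mechanism on $\mathbb N$ satisfying the bystander condition. If all entries of $p$ and $q$ are below $1/2$, and $p_i,q_i>0$, then*
$$P(Y_p=Y_q=i)\le P(Z_p=Z_q=i)=\Big(\sum_j\max\{p_j/p_i,\;q_j/q_i\}\Big)^{-1}.$$
*In particular, if $p_i=q_i$ and $d$ is the total variation distance between $p$ and $q$, then*
$$P(Y_q\ne i\mid Y_p=i)\ge\frac{d}{1+d}.$$

Gumbel-Max attains these bounds simultaneously for all pairs and outcomes. There is also a consequence without symmetry. For fixed $p,q$ and any mechanisms on $[k]$ satisfying the bystander condition, the bounds hold on average over relabelings, up to $o(1)$ as $k\to\infty$ (Appendix A.1).

### 3.4 Recovering Gumbel-Max

**Theorem 2.** *If a symmetric mechanism on $\mathbb N$ satisfies both tie conditions, there are i.i.d. rate-1 exponentials $E_i$ such that $Y_p=Z_p$ almost surely whenever $\max_i p_i<1/2$.*

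The strict inequality is needed, both here and in Corollary 1. Let $T_i(x)=E_i/x$ for $x<1/2$. For $x\geq1/2$, independently let $T_i(x)$ be $0$ with probability $x$ and $\infty$ otherwise. Use $Z$ on two-outcome distributions. Both tie conditions hold, the second because equally likely outcomes are always compared through the $E_i$. For
$$p=(\tfrac12,\tfrac14,\tfrac14,0),\qquad q=(\tfrac12,\tfrac14,0,\tfrac14),$$
this mechanism always preserves outcome 1. Gumbel-Max preserves it with conditional probability $4/5$.

The freedom at large probabilities disappears if we require some rule that compares every two changes, whatever that rule is.

**Definition 4 (Comparison Rule).** A *comparison rule* is a relation $\succeq$ on $(0,1)^2$ such that $a\succeq b$ or $b\succeq a$ for all $a,b$. Outcomes $(Y_p)$ *obey* it if $P(Y_p=i,Y_q=j)=0$ whenever $i\ne j$, the four probabilities $p_i,q_i,p_j,q_j$ are positive, and $(p_i,q_i)\succeq(p_j,q_j)$.

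The rule need not be transitive or measurable.

**Theorem 3.** *Let $\succeq$ be a comparison rule.*

*(a) Every symmetric mechanism on $\mathbb N$ obeying $\succeq$ is Gumbel-Max on all distributions.*

*(b) Suppose every finite family of distributions has a coupling obeying $\succeq$. Then $(x,x')\succeq(y,y')$ implies $x'/x\ge y'/y$, whenever $x+y\le1$ and $x'+y'\le1$.*

Part (b) assumes no symmetry. For example, the risk difference and the odds ratio both rank the change $0.5\to0.7$ above $0.1\to0.15$, while the probability ratio does not. Substituting either into counterfactual stability therefore gives a condition that no SCM satisfies on some finite one-step decision problem.

### 3.5 Finite State Spaces

Let $D(s,k)$ be the supremum of the total variation distance between the laws of $(Y_p,Y_q)$ and $(Z_p,Z_q)$. The supremum is over symmetric mechanisms on $[k]$ satisfying both tie conditions, and over $p,q$ with at most $s$ outcomes each and all entries at most $1/3$.

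**Theorem 4.** *There is an absolute constant $C$ such that, for $k\ge8$ and $4\le s\le k$,*
$$\frac{s}{24k}\le D(s,k)\le C\Big(\frac sk\Big)^{1/192}.$$
*Hence $D(s,k)\to0$ if and only if $s/k\to0$.*

The lower bound comes from the following *accept-or-race* mechanism. Draw independent $I$ uniform on $[k]$ and $U$ uniform on $(0,1/k)$. If $U<p_I$, output $I$. Otherwise run Gumbel-Max with the weights $(p_i-1/k)_+$. The first step is the standard maximal coupling with the uniform distribution.

## 4 Related Work

Oberst & Sontag (2019) close by asking for a description of the counterfactually stable SCMs that can model every discrete distribution. For a fixed model, Haugh & Singal (2023) show that stability leaves counterfactuals undetermined, and Lally et al. (2026) give closed-form bounds. Haugh & Singal also point out that stability permits switches into an outcome whose probability is unchanged. Corollary 1 shows that, under its hypotheses, such switches are forced, and gives their exact minimum probability. Symmetry is natural for unordered outcomes, which is where Sinnott et al. (2026) use Gumbel-Max.

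Our mechanisms are the implicit couplings of Lorberbom et al. (2021), who learn alternatives to Gumbel-Max. The agreement formula for $Z$ in Corollary 1 appears there and in Moulton & Jiang (2018). The latter prove Pareto optimality: a sampler with more agreement on one pair has less on another. Bavarian et al. (2020) prove an optimal worst-case bound for arbitrary samplers. Daliri et al. (2024) show that Gumbel-Max has at least the agreement of weighted MinHash on every pair. Corollary 1 gives such a pair-by-pair comparison against an entire axiomatically defined class, for probabilities below 1/2.

In discrete choice, Yellott (1977) characterizes Gumbel noise among i.i.d. additive noise models. Hofbauer & Sandholm (2002) and Kim & Tewari (2019) show that particular alternatives to softmax have no additive noise representation. We do not assume additive noise, or any numerical representation.

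Several ingredients of our proofs are classical. The bystander condition is an almost-sure form of the weak axiom of revealed preference (Arrow, 1959). Broder & Mitzenmacher (2001) extract rankings from samplers of uniform distributions. Second-moment proofs of multiplicativity are familiar from de Finetti-type theorems (see Ressel, 1985).

## 5 Illustration

Consider the outcomes death, no change and discharge. Let the observed action give $p=(0.2,0.45,0.35)$ and the proposed action give $q=(0.2,0.35,0.45)$, so $d=0.1$.

| Mechanism | Probability that a patient who died would have lived |
|---|---|
| Any symmetric mechanism on $\mathbb N$ with the bystander condition | at least $1/11$ |
| Gumbel-Max | $1/11$ |
| Independent clocks $T_i(x)$ | $4/9$ |
| Accept-or-race on $k\ge5$ labels | $(k-5)/(11k-30)$ |

For independent clocks, death occurs in both worlds with probability $0.2/1.8$. For accept-or-race, a fraction $1-5/k$ of deaths comes from the race, and each of those is reversed with probability $0.1/(1.1-3/k)$.

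With five labels, a symmetric mechanism satisfying both tie conditions can therefore say that exactly the same patients die. With sufficiently many labels it cannot, even though neither action ever produces the additional labels.

## 6 Conclusion

For symmetric mechanisms on infinitely many labels and probabilities below 1/2, one tie case of counterfactual stability forces an exponential race, and two force Gumbel-Max. In this range, a symmetric mechanism that preserves an observed outcome more often than Gumbel-Max must somewhere switch between two outcomes whose probabilities did not change.

The finite case is less complete. Theorem 4 locates the threshold $s=o(k)$, but its upper bound is asymptotic and uninformative at practical sizes. We have not determined the best exponent, which lies in $[1/192,1]$, or treated probabilities between 1/3 and 1/2 uniformly in $s$.

## Appendix A: Omitted Proofs

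### A.1 Conventions

An *item* is a pair $(i,x)$ of a label and a mass $x\in M$. We view a distribution as a *menu* of items with distinct labels and total mass 1. The item labeled $Y_p$ *wins* menu $p$. For distinct items, say that $\alpha$ *beats* $\beta$, written $\alpha\triangleright\beta$, if $\alpha$ wins some menu containing both.

There are countably many menus, so we discard one null set on which some assumed prohibition fails. The bystander condition then makes $\triangleright$ asymmetric. Consequently, an item beaten by another item in its menu cannot win, and an item wins exactly when it beats all the others.

We use de Finetti's theorem (Kallenberg, 2005, Chapter 1): an infinite exchangeable sequence in a standard Borel space is conditionally i.i.d. given a random probability measure. *Frequency* means limiting proportion among the labels $1,\dots,n$. By the conditional strong law, frequencies equal the corresponding conditional probabilities.

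**Symmetrization.** Suppose we have couplings of increasing families of menus that exhaust all menus on $\mathbb N$. Suppose the $n$th family is invariant under permutations of $[k_n]$, where $k_n\to\infty$. Average the $n$th coupling over these permutations. Each menu has finitely many outcomes, so every subsequence has a further subsequence along which all finite-dimensional laws converge. The limit is a symmetric mechanism on $\mathbb N$. Both operations preserve the tie conditions and obedience to a comparison rule. Applying Corollary 1 to these limits proves the remark that follows it.

### A.2 Proof of Theorem 1

Let $Y$ be symmetric and satisfy the bystander condition.

**Step 1: Constructing the clocks.** Fix $\alpha=(i,z)$ and put $L_\alpha=(1-z)/2$. The vectors $(\mathbf 1\{\alpha\triangleright(j,x)\})_{x\in M}$, for $j\ne i$, are exchangeable. Let $S_\alpha(x)$ be the frequency of $j$ with $\alpha\triangleright(j,x)$. By conditional independence,
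$$\mathbb E\prod_l S_\alpha(x_l)=z\qquad\text{whenever }\sum_l x_l=1-z,$$
since the left side is the probability that $\alpha$ wins a menu with these other masses.

For a list $F$ of masses, write $S_F=\prod_{x\in F}S_\alpha(x)$. If $F$ and $G$ both sum to $L_\alpha$, then
$$\mathbb E(S_F-S_G)^2=z-2z+z=0 .$$
So almost surely $S_F=S_\alpha(L_\alpha)$ for all such lists. Define
$$T_i(z)=T_\alpha=-L_\alpha^{-1}\log S_\alpha(L_\alpha)\in[0,\infty].$$
Then $\mathbb E e^{-(1-z)T_\alpha}=\mathbb E S_\alpha(L_\alpha)^2=z$, which gives part 2 of Definition 3. We also have
$$S_\alpha(x)=e^{-xT_\alpha}\quad\text{if }x=L_\alpha/n\text{ for an integer }n\geq1,\text{ or if }T_\alpha<\infty\text{ and }x\le L_\alpha. \tag{1}$$

The first case of (1) follows from the list of $n$ equal masses. In the second case, $S_\alpha$ is positive on $M\cap(0,L_\alpha]$, because each such mass belongs to a list with positive product. Compare the lists $(x,y,L_\alpha-x-y)$ and $(x+y,L_\alpha-x-y)$, omitting zero entries. This shows that $-\log S_\alpha$ is additive on $M\cap(0,L_\alpha]$. It is nonnegative, hence monotone, and it equals $xT_\alpha$ at rational multiples $x$ of $L_\alpha$. It therefore equals $xT_\alpha$ throughout.

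**Step 2: The smaller clock wins.** Let $\alpha,\beta$ have different labels and total mass below 1. We claim that
$$T_\alpha<T_\beta\ \Longrightarrow\ \alpha\triangleright\beta. \tag{2}$$

Here $T_\alpha<\infty$, so by (1), $\alpha$ beats infinitely many items of each mass at most $L_\alpha$. Take any set of items that contains $\alpha$, has distinct labels, and has total mass below 1. Splitting the remaining mass into small equal parts, we can *complete* this set to a menu using only items beaten by $\alpha$.

The completion of $\{\alpha,\beta\}$ is won by $\alpha$ or $\beta$. Suppose for contradiction that $\beta\triangleright\alpha$. Put $y=L_\beta/n$, with $n$ large enough that $y\le L_\alpha$ and that $y$ is less than the mass left over by $\alpha,\beta$. Let $\gamma$ be any item of mass $y$, on a third label, with $\alpha\triangleright\gamma$. In the completion of $\{\alpha,\beta,\gamma\}$, every item except $\beta$ is beaten. Hence $\beta$ wins, and $\beta\triangleright\gamma$.

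It follows that $S_\beta(y)\ge S_\alpha(y)$. By (1), $T_\beta\le T_\alpha$, a contradiction.

**Step 3: A dense set of clock values.** Let $n\ge3$ be odd, and consider the items of mass $z=1/n$. Any $n$ of them form a uniform menu, so at most $n-1$ of them win no uniform menu. These failure events have equal probabilities and there are infinitely many labels. So almost surely every item of mass $z$ wins a uniform menu, and thus beats at least $n-1$ others.

Any pair $\alpha,\beta$ of these items can be extended to a uniform menu by $n-2$ items beaten by $\alpha$. So one of the pair beats the other. A cycle $\alpha\triangleright\beta\triangleright\gamma\triangleright\alpha$ could be extended by $n-3$ items beaten by $\alpha$, giving a menu with no winner. Thus $\triangleright$ totally orders the items of mass $z$.

By symmetry this order is uniform on every finite set of labels. It therefore has the law of the order induced by i.i.d. uniform variables, and the frequencies $S_\alpha(z)$ are i.i.d. uniform on $(0,1)$. Since $L_\alpha/z=(n-1)/2$ is an integer, (1) gives $S_\alpha(z)=e^{-zT_\alpha}$. The clocks of these items are thus finite and dense in $(0,\infty)$.

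**Step 4: The law of the clocks.** Finite permutations do not affect frequencies, so the functions $T_j$ form an exchangeable sequence. Let $W$ be its de Finetti measure, and put $\Phi_x(t)=P(T_j(x)>t\mid W)$. By the conditional Glivenko–Cantelli theorem, almost surely the frequencies of $T_j(x)>t$ and $T_j(x)\geq t$ are $\Phi_x(t)$ and $\Phi_x(t-)$, simultaneously for all $t$.

Fix $x<1/2$ and choose an odd $n\geq3$ with $x\le(1-1/n)/2$. Let $\alpha$ have mass $1/n$ and clock $t$. Among items of mass $x$ on other labels, (2) shows that $\alpha$ beats all those with larger clocks and none with smaller clocks. With (1), this gives
$$\Phi_x(t)\le e^{-xt}\le\Phi_x(t-).$$
These values of $t$ are dense and $\Phi_x$ is monotone, so $\Phi_x(t)=e^{-xt}$ for all $t>0$. This is part 1 of Definition 3.

In a menu with at least three items, any two have total mass below 1, and at most one has mass $1/2$ or more. The clocks are therefore almost surely distinct. By (2), the item with the smallest clock wins.

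**Converse.** Take a clock system and a menu with at least three items. If all masses are below $1/2$, then given $W$ the race is between independent exponentials, and its winner has law $p$.

Suppose instead that $p_i\ge1/2$. The minimum of the other clocks is exponential with rate $1-p_i$. It is attained at $j$ with probability $p_j/(1-p_i)$, independently of its value, and this pair is independent of $T_i(p_i)$. So $i$ wins with probability $\mathbb E e^{-(1-p_i)T_i(p_i)}=p_i$, and each other $j$ wins with probability $p_j$.

Sampling two-outcome menus independently now gives a symmetric mechanism. Finally, two distinct menus sharing two items both have at least three items, and a race compares the shared items by the same clocks in both. So any mechanism with the stated representation satisfies the bystander condition. ∎

### A.3 Proof of Corollary 1

Both menus have at least three items, so Theorem 1 applies. Put $T_j(0)=\infty$, and condition on $W$, $t=T_i(p_i)$ and $t'=T_i(q_i)$. For $j\ne i$, the events $\{T_j(p_j)>t,\ T_j(q_j)>t'\}$ are independent, with probabilities at most $\min\{e^{-p_jt},e^{-q_jt'}\}$.

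Using new independent exponentials, let $R=\min_{j\ne i}E_j/p_j$ and $R'=\min_{j\ne i}E_j/q_j$. The product of the bounds above equals $P(R>t,R'>t')$. Hence
$$\begin{aligned}
P(Y_p=Y_q=i)&\le P\big(T_i(p_i)<R,\ T_i(q_i)<R'\big)\\
&\le\mathbb E\min\{1-e^{-p_iR},\,1-e^{-q_iR'}\}\\
&=P(E_i<p_iR,\ E_i<q_iR')=P(Z_p=Z_q=i).
\end{aligned}$$
The last event says that $E_j>E_i\max\{p_j/p_i,q_j/q_i\}$ for all $j\ne i$. Integrating over $E_i$ gives the formula. If $p_i=q_i$, the formula equals $p_i/(1+d)$, because $\sum_j\max\{p_j,q_j\}=1+d$. ∎

### A.4 Proof of Theorem 2

Let $x,x'<1/2$. Suppose $T_i(x)<T_j(x)$ and $T_j(x')<T_i(x')$. Then (2) supplies menus with $p_i=p_j=x$, $q_i=q_j=x'$, $Y_p=i$ and $Y_q=j$, which the twin condition excludes.

So the clocks at masses $x$ and $x'$ order the labels identically. By Step 4, the frequency of labels after $i$ in this order is both $e^{-xT_i(x)}$ and $e^{-x'T_i(x')}$. Thus $E_i:=xT_i(x)$ does not depend on $x<1/2$. Given $W$, these variables are i.i.d. exponential with rate 1, so the same holds unconditionally. ∎

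### A.5 Proof of Theorem 3

**(a)** A comparison rule is reflexive, which gives the twin condition. For the bystander condition, either $(p_i,p_i)\succeq(p_j,p_j)$ or the reverse holds. Applying the rule to $(p,q)$ or to $(q,p)$, respectively, excludes $\{Y_p=i,Y_q=j\}$. Cases with a zero probability are automatic. By the preceding proof, $T_i(x)=E_i/x$ for $x<1/2$.

Fix $x\ge1/2$ and put $R=T_1(x)/E_1$. Suppose $R$ is not almost surely constant. Choose a rational $c>0$ such that $R<c$ and $R>c$ both have positive probability. Take a small rational $y>0$, and let $y'=cy/4$. Since $E_2$ is independent of $(R,E_1)$, both of the events
$$yRE_1<E_2<ycE_1\qquad\text{and}\qquad ycE_1<E_2<yRE_1$$
have positive probability.

On the first event, (2) gives $(1,x)\triangleright(2,y)$ and $(2,y')\triangleright(1,1/4)$. There are countably many menus, so some fixed pair with $(p_1,q_1,p_2,q_2)=(x,1/4,y,y')$ has $P(Y_p=1,Y_q=2)>0$. This rules out $(x,1/4)\succeq(y,y')$. The second event rules out the reverse comparison in the same way, contradicting Definition 4.

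So $R$ is constant. Part 2 of Definition 3 gives $1/(1+(1-x)R)=x$, that is, $R=1/x$. By symmetry, $Y=Z$ on all menus with at least three items.

For $p=(x,1-x)$, take $q=((1-\lambda)x,(1-\lambda)(1-x),\lambda)$ with $\lambda$ rational. The rule forbids one direction between outcomes 1 and 2, say $P(Y_p=1,Y_q=2)=0$. Then $P(Y_p=Y_q=1)\ge x-\lambda$ and $P(Y_p=Y_q=2)=q_2\geq 1-x-\lambda$. Since $Y_q=Z_q$ and $P(Z_q\ne Z_p)=\lambda$, we get $P(Y_p\ne Z_p)\le3\lambda$. Let $\lambda\to0$.

**(b)** Choose $M$ containing $x,x',y,y'$. Symmetrization gives a symmetric mechanism on $\mathbb N$ obeying the rule, which is Gumbel-Max by (a). Take $p=(x,y,1-x-y)$ and $q=(x',y',1-x'-y')$. If $x'/x<y'/y$, then with positive probability $y/x<E_2/E_1<y'/x'$ and $E_3$ is large enough that $Z_p=1$ and $Z_q=2$. So $(x,x')\succeq(y,y')$ is impossible. ∎

### A.6 Proof of Theorem 4: Lower Bound

Accept-or-race outputs $i$ at its first step with probability $\min\{p_i,1/k\}$. It reaches the race with probability $\sum_j(p_j-1/k)_+$. It therefore has the correct marginals, and it is symmetric.

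Suppose $Y_p=i$ and $Y_q=j\ne i$. The first step cannot have accepted in both worlds. If it accepted only under $p$, then $q_i<p_i$ and $q_i<1/k<q_j$, so neither tie applies. Acceptance only under $q$ is the mirror case. If it accepted in neither world, either tie would persist in the race weights and prohibit the switch. So both tie conditions hold.

Let $n=\lfloor s/4\rfloor$ and $b=n/k\le1/4$. Let $p$ and $q$ both give mass $1/k$ to each label in a set $B$ of size $n$. Let each divide its remaining mass equally among three other labels, with the two triples disjoint. This is possible because $n+3\le s$ and $n+6\le k$.

Under accept-or-race, $Y_p\in B$ and $Y_q\in B$ are both the event $I\in B$. Under Gumbel-Max, the formula in Corollary 1 with $d=1-b$ gives
$$P(Z_p\in B,\ Z_q\notin B)=\frac{b(1-b)}{2-b}\ge\frac b3\ge\frac{s}{24k}.\qquad∎$$

### A.7 Proof of Theorem 4: Upper Bound

Put $\eta=(s/k)^{1/4}$ and $\delta=1/\lceil\sqrt{sk}\rceil$. Then $s\delta\le\eta^2$ and $1/\delta\le2k\eta^2$. We may assume that $\eta$ is smaller than a fixed constant. The symbol $\lesssim$ hides absolute constants. We construct one set of exponentials for which $P(Y_p\ne Z_p)\lesssim\eta^{1/48}$ for every admissible $p$. A union bound over $p$ and $q$ then proves the theorem.

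**Step 1: Ranking and averaging.** Say that $i$ precedes $j$ if $i$ wins the uniform menu on $\{i,j\}$. By the twin condition, the winner of any menu precedes all other labels of equal mass in that menu. Applying this to uniform triples shows that precedence is a total order, and by symmetry the order is uniform. Sort $k$ new independent exponentials and assign them to the labels in this order. The resulting $E_i$ are i.i.d., and $(Y,E)$ is jointly symmetric.

The *time* of item $(i,x)$ is $E_i/x$. For a set $A$ of items, let $\tau(A)$ be its least time, with $\tau(\emptyset)=\infty$. A *block* is a set of items of equal mass, and its *head* is its earliest item. Within a block contained in a menu, only the head can win. We call items of mass $\delta$ *reference items*. An auxiliary menu may have one *filler* item, on a new label, holding any leftover mass.

We will use the following estimate. Let $J,V$ be disjoint label sets of size $O(k\eta^2)$. Let $B$ be an event determined by the relation $\triangleright$ on items with labels in $J$. Let $\varphi$ be a $\{0,1\}$-valued function of $(E_J,E_V)$, and put $\bar\varphi=\mathbb E[\varphi\mid E_J]$. Then
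$$\big|\mathbb E[\mathbf 1_B\varphi]-\mathbb E[\mathbf 1_B\bar\varphi]\big|\lesssim\eta\,\mathbb E\sqrt{\bar\varphi}. \tag{3}$$
Indeed, by symmetry we may replace $\varphi$ by its average over $N\gtrsim\eta^{-2}$ disjoint copies of $V$ outside $J$. Given $E_J$, this average has mean $\bar\varphi$ and variance at most $\bar\varphi/N$.

**Step 2: Reference items rarely beat earlier items.** For distinct labels $l,j$ and a mass $x\le1/3$, put $\sigma=E_l/\delta$ and $\rho=E_j/x$, and define
$$Q(x)=\mathbb E\big[\mathbf 1\{(l,\delta)\triangleright(j,x),\ \rho<\sigma\}\,e^{-\sigma}\big].$$
Always $Q(x)\le\int_0^\infty\delta xt\,e^{-t}dt=\delta x$. We claim that
$$Q(x)\lesssim\delta x\sqrt\eta\qquad\text{for }\delta\le x\le1/3. \tag{4}$$

Let $m=\lfloor1/(3x)\rfloor$ and $u=mx\in[1/6,1/3]$. On disjoint labels, and with $N\gtrsim\eta^{-2}$, take:

- a block $A$ of $\lfloor(1-2u)/\delta\rfloor$ reference items, of total mass $a$;
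- blocks $F_0,F_1,\dots,F_N$, each with $m$ items of mass $x$;
- blocks $G_1,\dots,G_N$, each with $\lfloor u/\delta\rfloor$ reference items.

Let $f_n$ indicate that the head of $A$ beats the head of $F_n$, and let $g_n$ indicate $\tau(A)<\tau(G_n)$.

Form a menu from $A$, any two other blocks, and a filler of mass below $3\delta$. If the winner is in $A$, the indicators of both other blocks equal 1. If both equal 1, the winner is in $A$ or is the filler. So the product of any two distinct indicators has expectation in $[a,a+3\delta]$. It follows that
$$\mathbb E\Big(\frac1N\sum_{n=1}^N(f_n-g_n)\Big)^2\le\frac1N+6\delta\lesssim\eta^2 .$$
Given $\tau(A)$, the $g_n$ are i.i.d., with mean within $\delta\tau(A)$ of $e^{-u\tau(A)}$. Therefore
$$\mathbb E\Big|\frac1N\sum_{n=1}^N f_n-e^{-u\tau(A)}\Big|\lesssim\eta. \tag{5}$$

Let $B=\{f_0=1,\ \tau(F_0)<\tau(A)\}$. On $B\cap\{\tau(F_n)>\tau(F_0)\}$, the menu formed from $A,F_0,F_n$ is won by the head of $A$ or by the filler. So $f_n=1$ on this event, except with probability at most $3\delta$. Average over $n$. The average of $\mathbf 1\{\tau(F_n)>\tau(F_0)\}$ is within $N^{-1/2}$ of $e^{-u\tau(F_0)}$ in $L^1$, so (5) gives
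$$\mathbb E\big[\mathbf 1_B\big(e^{-u\tau(F_0)}-e^{-u\tau(A)}\big)\big]\lesssim\eta .$$
The difference is positive on $B$. Its first term is uniform on $(0,1)$ and independent of its second, so the difference lies in $(0,\sqrt\eta)$ with probability at most $\sqrt\eta$. Hence $P(B)\lesssim\sqrt\eta$.

Now take $l$ in $A$ and $j$ in $F_0$. Let $\varphi$ indicate that they are the heads of these blocks and that $\rho<\sigma$. By symmetry,
$$\mathbb E\big[\mathbf 1\{(l,\delta)\triangleright(j,x)\}\,\varphi\big]=\frac{P(B)}{|A|\,m}\lesssim\delta x\sqrt\eta .$$
With $J=\{l,j\}$,
$$\bar\varphi=\mathbf 1\{\rho<\sigma\}\,e^{-(a-\delta)\sigma-(u-x)\rho}\ \ge\ \mathbf 1\{\rho<\sigma\}\,e^{-\sigma}.$$
Since $a-\delta\ge1/5$, we also have $\mathbb E\sqrt{\bar\varphi}\le\int_0^\infty\delta xt\,e^{-t/10}dt\lesssim\delta x$. Now (3) proves (4).

**Step 3: Menus padded with reference items.** Fix $p$, and identify its items with their labels. Let a menu $r$ consist of a subset $H$ of these items with $p(H)\le5/6$, a reference block $A$ on new labels, and a filler of mass below $2\delta$. We claim that
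$$P\big(\{Y_r\in A\}\,\triangle\,\{Z_r\in A\}\big)\lesssim\eta^{1/16}. \tag{6}$$

If $Y_r\in A$ and $Z_r\in H$, the head of $A$ beats an earlier item of $H$. Use (4) when $p_j\ge\delta$ and the trivial bound otherwise. This gives
$$\mathbb E\big[\mathbf 1\{Y_r\in A,\,Z_r\in H\}\,e^{-\tau(A)}\big]\le|A|\sum_{j\in H}Q(p_j)\lesssim\sqrt\eta+s\delta\lesssim\sqrt\eta .$$
The mass of $A$ is at least $1/7$, so $P(e^{-\tau(A)}<\lambda)\le\lambda^{1/7}$. Taking $\lambda=\eta^{7/16}$ and allowing for the filler gives $P(Y_r\in A,Z_r\notin A)\lesssim\eta^{1/16}$. Since $P(Y_r\in A)=P(Z_r\in A)$, (6) follows.

**Step 4: Comparing two parts of $p$.** Let $H,H'$ be disjoint nonempty sets of items of $p$, with $p(H\cup H')\le5/6$. On new disjoint labels, take reference blocks $A$ and $A'$ of sizes $\lfloor(1-p(H\cup H'))/\delta\rfloor$ and $\lfloor p(H')/\delta\rfloor$. Call their masses $a$ and $a'$. Form a menu $r$ from $H,H',A$ and a menu $r'$ from $H,A,A'$, adding fillers. Both satisfy the hypotheses of Step 3. Consider the event
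$$\mathcal E=\big\{Y_p\in H,\ \ \tau(H')<\tau(A)<\min(\tau(H),\tau(A'))\big\}.$$

On $\mathcal E$ we have $Z_r\notin A$, while $Z_{r'}$ is in $A$ or is the filler. Apply (6) to both menus. On $\mathcal E$, outside an event of probability $O(\eta^{1/16})$, we then have that $Y_r\in H\cup H'$ and that $Y_{r'}$ is the head of $A$. But then the head of $A$ beats every item of $H$, and the winner of $p$, which lies in $H$, beats every item of $H'$. So no item of $H\cup H'$ can win $r$, a contradiction. Hence $P(\mathcal E)\lesssim\eta^{1/16}$.

Given the times of the items of $p$, the inequalities in $\mathcal E$ hold with probability
$$\Big(\int_{\tau(H')}^{\tau(H)}ae^{-(a+a')t}\,dt\Big)_+\ \ge\ \tfrac17\big(e^{-\tau(H')}-e^{-\tau(H)}\big)_+ .$$
Let $t_1<t_2$ be the two least times in $p$. If $Z_p\in H'$, then $\tau(H')=t_1$ and $\tau(H)\ge t_2$. So (3) gives
$$\mathbb E\big[\mathbf 1\{Y_p\in H,\,Z_p\in H'\}\;e^{-t_1}\big(1-e^{-(t_2-t_1)}\big)\big]\lesssim\eta^{1/16}.$$
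Here $t_1$ is exponential with rate 1 and, given $Z_p$, the gap $t_2-t_1$ is exponential with rate at most 1. Each of the factors $e^{-t_1}$ and $1-e^{-(t_2-t_1)}$ is therefore below $\eta^{1/48}$ with probability at most $\eta^{1/48}$. Thus
$$P(Y_p\in H,\ Z_p\in H')\lesssim\eta^{1/48}. \tag{7}$$

Finally, put each item independently into $H$ with probability $1/24$, into $H'$ with probability $1/24$, and otherwise into neither. Fix $i\ne j$ and condition on $i\in H$, $j\in H'$. These two items have total mass at most $2/3$, and the other selected items have expected total mass at most $1/12$. By Markov's inequality, $p(H\cup H')\le5/6$ with conditional probability at least $1/2$. So every ordered pair is separated by an admissible $(H,H')$ with probability at least $1/1152$. Averaging (7) gives
$$P(Y_p\ne Z_p)\lesssim\eta^{1/48}=(s/k)^{1/192}.\qquad∎$$
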